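# Viscosity Approximation Methods for Split Common Fixed Point Problems with Unmatched Forward and Adjoint Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka and Suantai proved strong convergence of a viscosity method for the split common fixed point problem whose stepsizes do not involve the norm of the linear operator $A$. Their method evaluates both $A$ and $A^*$ exactly. We keep their assumptions and, for a separable image space, reach the same limit with $A$ replaced by an arbitrary Lipschitzian map and $A^*$ replaced by bounded linear operators that converge to it pointwise. The one further requirement is that the limit can be approximated by solutions of the approximate problems, up to chosen tolerances. With exact operators and zero tolerances, our iteration is theirs.

Consequently, in separable Hilbert spaces, evaluations of $A^*$ alone always suffice. Evaluations of $A$ alone suffice under any one of three conditions: a Slater condition; Robinson's condition together with a compact adjoint mismatch; or membership of the solution in the range of a known compact operator. Some such condition is unavoidable. In infinite dimensions, no deterministic or randomized Borel method that evaluates only $A$ converges to the required solution, even weakly, for all surjective $A$ or for all Hilbert–Schmidt $A$.

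*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 65J10, 90C25

*Keywords.* Split common fixed point problems, viscosity approximation methods, adjoint mismatch, strong convergence

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [9] asks for a point of one closed convex set that $A$ maps into another. Censor and Segal [10] replaced the two sets by the fixed point sets of operators $S:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$. The resulting *split common fixed point problem* (SCFP) is to find a point of

$$\Gamma:=\{x\in F(S):Ax\in F(T)\}.\tag{1}$$

The stepsizes in Byrne's CQ algorithm [6] and in the method of [10] depend on $\|A\|$. López et al. [18] removed this dependence for the split feasibility problem, and their rule was carried over to the SCFP in [4, 12, 21]. Jailoka and Suantai [15] combined it with Moudafi's viscosity method [23]:

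$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\qquad \gamma_n=\frac{\lambda_n\|(I-T)Ax_n\|^2}{\|A^*(I-T)Ax_n\|^2},\tag{2}$$

where $\gamma_n=0$ if $Ax_n\in F(T)$. Their main result [15, Theorem 3.2] concerns attracting quasi-nonexpansive operators $S,T$ with $I-S$ and $I-T$ demiclosed at $0$, and a contraction $f$. Under conditions (H), (C1) and (C2) of Section 2, it gives $x_n\to x^*=P_\Gamma f(x^*)$.

Related work treats demicontractive operators [17], variational inequalities over $\Gamma$ [8], and Banach spaces [26]. Rates for Halpern iterations under error bounds are obtained in [1]. To our knowledge, the existing convergence theorems for the general SCFP all require access to a linear operator together with its adjoint.

Such a pair is often unavailable. In tomography the projector and the backprojector are commonly discretized in different ways, and a simulation code may have no adjoint at all. Simply inserting an approximation $B$ of $A^*$ into (2) does not work. For example, take

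$$A(s,t)=s,\quad By=(y,\eta y),\quad S=I,\quad T\equiv1,\quad f\equiv0,\quad x_1=0.$$

All iterates lie on the line $\mathbb R(1,\eta)$, which misses $x^*=(1,0)$ whenever $\eta\ne0$.

The convergence theorems for unmatched pairs in [11, 14, 19] impose spectral or convexity conditions tied to the mismatch, and the limit generally solves a perturbed problem. Random descent [20] needs no adjoint and finds an exact solution, for finite-dimensional linear least squares.

**Question.** Does the conclusion of [15, Theorem 3.2] survive without a matched pair $(A,A^*)$? Is one of the two operators enough?

In Section 3 we add a correction vector to (2). For separable $\mathcal H_2$, Theorem 3.3 gives strong convergence to the same point $x^*$ when $A$ is replaced by any Lipschitzian map and $A^*$ by bounded linear operators converging to it pointwise, subject to a consistency condition (R). The admissible $\alpha_n$ and $\lambda_n$ are unchanged, and the algorithm uses no operator norm.

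In Section 4, working in separable spaces, we deduce that $A^*$ alone always suffices and that $A$ alone suffices under any one of three additional conditions. Section 5 gives applications. Section 6 shows that no Borel method using only $A$, even a randomized one, works without an additional condition.

Several ingredients come from earlier work.

- Our corrections are Kaczmarz projections [16]. Windows of consecutive indices are a standard tool for intermittent controls; see [8].
- Enlarging a constraint to absorb an operator error is the idea behind the stripes used in [3].
- Condition (R) is the recovery half of Mosco convergence [22], required at one point only.
- Boullé et al. [5] approximate an operator from forward evaluations using prior smoothness of the range of its adjoint.
- Section 6 is related to Seidman's nonconvergence example for least-squares projection [25] and to the adversary arguments for matrix problems in [2].

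## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $F(T)$ for the fixed point set of $T$, $P_D$ for the metric projection onto $D$, and $d(x,D)$ for the distance from $x$ to $D$.

**Definition 2.1.** Let $T$ and $f$ be operators on a real Hilbert space.

(i) $T$ is *$\rho$-attracting quasi-nonexpansive* ($\rho$-AQNE), where $\rho\ge0$, if $F(T)\neq\emptyset$ and
$$\|Tx-u\|^2\le\|x-u\|^2-\rho\|x-Tx\|^2\qquad\text{for all }x\text{ and all }u\in F(T).$$

(ii) $I-T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

(iii) $f$ is a *$\tau$-contraction with respect to $D$*, where $0\le\tau<1$, if $\|f(x)-f(u)\|\le\tau\|x-u\|$ for all $x$ and all $u\in D$.

The assumptions of [15, Theorem 3.2] are the following.

**(H)** $A$ is bounded and linear; $S$ is $\rho_1$-AQNE with $\rho_1>0$; $T$ is $\rho_2$-AQNE with $\rho_2\ge0$; $I-S$ and $I-T$ are demiclosed at $0$; $\Gamma\ne\emptyset$; and $f$ is a $\tau$-contraction with respect to $\Gamma$.

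**(C1)** $0<a\le\lambda_n\le b<1+\rho_2$.

**(C2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Put $\theta:=(1+\rho_2)/2$. Expanding the square in Definition 2.1(i) gives

$$\langle w-Tw,w-q\rangle\ge\theta\|w-Tw\|^2,\qquad w\in\mathcal H_2,\ q\in F(T).\tag{3}$$

Fixed point sets of quasi-nonexpansive operators are closed and convex [7], and hence so is $\Gamma$. The contraction $P_\Gamma f$ of $\Gamma$ has a unique fixed point, always denoted by $x^*$. It satisfies

$$\langle f(x^*)-x^*,u-x^*\rangle\le0,\qquad u\in\Gamma.\tag{4}$$

**Definition 2.2.** A sequence $\{v_n\}$ of unit vectors is a *sweep* of $\mathcal H_2$ if there is a set $V$ with dense linear span such that each $v\in V$ has an integer $L_v$ with $v\in\{v_n,\dots,v_{n+L_v}\}$ for all $n$.

Every nonzero separable Hilbert space has a sweep. In finite dimensions, cycle through an orthonormal basis. For an infinite orthonormal basis $\{\varphi_j\}$, let $v_n=\varphi_j$, where $2^{j-1}$ is the largest power of $2$ dividing $n$.

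**Definition 2.3.** Assume (C2). A real sequence $\{\xi_n\}$ is *negligible* if there are numbers $\omega_p\ge0$ with $\omega_p\to0$ such that, for all large $p$ and all $q\ge p$,

$$\sum_{n=p}^q\xi_n\le\omega_p\Big(1+\sum_{n=p}^q\alpha_n\Big).$$

Finite sums and positive multiples of negligible sequences are negligible, and so is every sequence that is $o(\alpha_n)$. We need the following variant of Xu's lemma [27].

**Lemma 2.4.** *Assume (C2). Let $a_n\ge0$, $c>0$ and $\eta\ge0$, and let $\{\xi_n\}$ be negligible. If*
$$a_{n+1}\le(1-c\alpha_n)a_n+\eta\alpha_n+\xi_n$$
*for all large $n$, then $\limsup_n a_n\le\eta/c$.*

*Proof.* Fix $t>\eta/c$ and put $\delta=ct-\eta$. Let $p$ be large, so that in particular $\omega_p\le\delta/2$. If $a_n>t$ for $p\le n\le q$, then summation gives

$$a_{q+1}\le a_p+\omega_p-\frac\delta2\sum_{n=p}^q\alpha_n.$$

Since $\sum\alpha_n=\infty$, we have $a_n\le t$ infinitely often. If $a_{p-1}\le t$, then $a_p\le t+\eta\alpha_{p-1}+2\omega_{p-1}$. A run of terms above $t$ that begins at $p$ is therefore bounded by $t+\eta\alpha_{p-1}+2\omega_{p-1}+\omega_p$. Hence $\limsup a_n\le t$. ∎

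We also use two classical results.

**Lemma 2.5** (Robinson [24]). *Let $\Phi$ be a set-valued map between Banach spaces with closed convex graph. If $0\in\Phi(\bar x)$ and $0$ is interior to the range of $\Phi$, then $0$ is interior to the image of every ball of positive radius centered at $\bar x$.*

**Lemma 2.6** (Douglas [13]). *If $U,W$ are bounded linear operators between Hilbert spaces and $\operatorname{ran}U\subset\operatorname{ran}W$, then $U=WZ$ for some bounded linear $Z$.*

## 3. A Viscosity-Type Algorithm with Unmatched Operators

Besides $S,T,f,\{\alpha_n\}$ and $\{\lambda_n\}$, the algorithm uses:

- a map $G:\mathcal H_1\to\mathcal H_2$ in place of $A$;
- bounded linear operators $B_m:\mathcal H_2\to\mathcal H_1$ in place of $A^*$;
- tolerances $\varepsilon_m\ge0$ and unit vectors $v_n\in\mathcal H_2$.

The index $m$ in use at step $n$, and its increment, are

$$m(n):=1+\Big\lfloor\sum_{k<n}\alpha_k\Big\rfloor,\qquad \chi_n:=m(n+1)-m(n)\in\{0,1\}.$$

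Choose $x_1\in\mathcal H_1$ and set $c_1=0\in\mathcal H_2$. With $m=m(n)$, compute

$$\begin{cases}
w_n=Gx_n+c_n+\big(\langle B_mv_n,x_n\rangle-\langle v_n,Gx_n+c_n\rangle\big)v_n,\\[2pt]
r_n=(I-T)w_n,\qquad d_n=B_mr_n,\qquad \beta_n=\langle d_n,x_n\rangle-\langle r_n,w_n\rangle,\\[2pt]
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S(x_n-\gamma_nd_n),\\[2pt]
\widehat w_n=w_n+\dfrac{\beta_n}{\|r_n\|^2}\,r_n,\qquad
c_{n+1}=\dfrac{(1-\chi_n)(\widehat w_n-Gx_n)}{1+\|x_{n+1}-x_n\|},
\end{cases}\tag{5}$$

with the stepsize

$$\gamma_n:=\frac{\lambda_n\ell_n}{\|d_n\|^2},\qquad 
\ell_n:=\max\Big\{0,\ \|r_n\|^2+\frac{\beta_n-\varepsilon_m\|r_n\|}{\theta}\Big\}.\tag{6}$$

A quotient with zero denominator is taken to be $0$.

The vector $w_n$ estimates $B_m^*x_n$, which is never evaluated. The number $\beta_n$ measures the error of this estimate in the direction $r_n$. A large residual $r_n$ thus forces either a substantial step for $x_n$ or a substantial improvement of the estimate.

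For the analysis, put $y_n=x_n-\gamma_nd_n$, $u_n=Sy_n$, $s_n=\|x_{n+1}-x_n\|$, and

$$\Delta_n:=\big(\|w_n-Gx_n-c_n\|^2+\|\widehat w_n-w_n\|^2\big)^{1/2},\qquad
D_n:=\mu\big(\|y_n-x_n\|^2+\|u_n-y_n\|^2\big),$$

where $\mu:=\min\{\rho_1,\,2\theta/b-1\}>0$. The first lemma plays the role of [15, Lemma 3.1].

**Lemma 3.1.** *Assume (H) and (C1). Let $m=m(n)$, and let $z\in F(S)$ satisfy $d(B_m^*z,F(T))\le\varepsilon_m$. Then*

$$\|u_n-z\|^2\le\|x_n-z\|^2-D_n\tag{7}$$

*and*

$$\|r_n\|\le\frac{\Delta_n+\varepsilon_m}{\theta}+\frac{\|B_m\|}{a}\|y_n-x_n\|.\tag{8}$$

*Proof.* Applying (3) with $q=P_{F(T)}B_m^*z$, we obtain

$$\langle d_n,x_n-z\rangle=\beta_n+\langle r_n,w_n-B_m^*z\rangle\ge\beta_n+\theta\|r_n\|^2-\varepsilon_m\|r_n\|.$$

If $\ell_n>0$, the right side equals $\theta\ell_n$. In that case $d_n\ne0$ and

$$\|y_n-z\|^2\le\|x_n-z\|^2-2\theta\gamma_n\ell_n+\gamma_n^2\|d_n\|^2
=\|x_n-z\|^2-\Big(\frac{2\theta}{\lambda_n}-1\Big)\|y_n-x_n\|^2.$$

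If $\ell_n=0$, then $y_n=x_n$ and the same bound holds. Since $S$ is $\rho_1$-AQNE, (7) follows.

In both cases,
$$a\ell_n\le\lambda_n\ell_n=\|d_n\|\|y_n-x_n\|\le\|B_m\|\|r_n\|\|y_n-x_n\|.$$
Also $|\beta_n|=\|\widehat w_n-w_n\|\|r_n\|\le\Delta_n\|r_n\|$, so
$$\ell_n\ge\|r_n\|\Big(\|r_n\|-\frac{\Delta_n+\varepsilon_m}{\theta}\Big).$$
These two inequalities give (8) when $r_n\ne0$, and (8) is trivial when $r_n=0$. ∎

The second lemma controls the estimation error $\psi_n:=w_n-B_{m(n)}^*x_n$.

**Lemma 3.2.** *Suppose that $G$ is Lipschitzian and that $\{x_n\}$ and $\{\|B_m\|\}$ are bounded. Then there is $M>0$ such that:*

(i) *$\|\psi_n\|\le M$ and $\langle\psi_n,v_n\rangle=0$ for all $n$;*

(ii) *$\sum_{n=p}^q\Delta_n^2\le M^2\big(1+\sum_{n=p}^q(2s_n+\chi_n)\big)$ for all $p\le q$;*

(iii) *$\|\psi_{n+1}-\psi_n\|\le\Delta_n+\Delta_{n+1}+2Ms_n$ whenever $\chi_n=0$.*

*Proof.* The maps $E_m:=B_m^*-G$ have a common Lipschitz constant $L>0$. Put $M:=L+\sup_{m,n}\|E_mx_n\|<\infty$ and

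$$t_n:=B_{m(n)}^*x_n,\qquad h_n:=Gx_n+c_n-t_n=c_n-E_{m(n)}x_n,\qquad \widehat h_n:=\widehat w_n-t_n.$$

By (5), $\psi_n=h_n-\langle h_n,v_n\rangle v_n$ and $\beta_n=-\langle r_n,\psi_n\rangle$. Thus $\psi_n$ is the orthogonal projection of $h_n$ onto $v_n^\perp$, and $\widehat h_n$ is the orthogonal projection of $\psi_n$ onto $r_n^\perp$. Consequently,

$$\|\widehat h_n\|\le\|\psi_n\|\le\|h_n\|,\qquad \|\widehat h_n\|^2=\|h_n\|^2-\Delta_n^2.\tag{9}$$

If $\chi_n=0$ and $m=m(n)$, the formula for $c_{n+1}$ gives

$$(1+s_n)h_{n+1}=\widehat h_n+(E_mx_n-E_mx_{n+1})-s_nE_mx_{n+1}.$$

Therefore

$$\|(1+s_n)h_{n+1}-\widehat h_n\|\le Ms_n.\tag{10}$$

If $\chi_n=1$, then $c_{n+1}=0$, so $\|h_{n+1}\|\le M$. Likewise $\|h_1\|\le M$. Induction using (9) and (10) now gives $\|h_n\|\le M$ for all $n$. This proves (i).

When $\chi_n=0$, (10) gives $\|h_{n+1}\|\le\|\widehat h_n\|+Ms_n$, and hence $\|h_{n+1}\|^2-\|\widehat h_n\|^2\le2M^2s_n$. When $\chi_n=1$, this difference is at most $M^2$. By (9),

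$$\Delta_n^2\le\|h_n\|^2-\|h_{n+1}\|^2+M^2(2s_n+\chi_n),$$

and summation gives (ii).

Finally, if $\chi_n=0$, then (10) gives $\|h_{n+1}-\widehat h_n\|\le2Ms_n$. Since $\|\psi_{n+1}-h_{n+1}\|\le\Delta_{n+1}$ and $\|\widehat h_n-\psi_n\|\le\Delta_n$, we obtain (iii). ∎

We can now state the main theorem.

**Theorem 3.3.** *Assume (H), (C1) and (C2). Let $\mathcal H_2$ be separable, let $\{v_n\}$ be a sweep of $\mathcal H_2$, and let $G:\mathcal H_1\to\mathcal H_2$ be any Lipschitzian map. Let $B_m:\mathcal H_2\to\mathcal H_1$ be bounded linear operators with $B_my\to A^*y$ for each $y\in\mathcal H_2$, and let $0\le\varepsilon_m\to0$. Suppose that*

**(R)** *there are points $z_m\in F(S)$ such that $z_m\to x^*$ and $d(B_m^*z_m,F(T))\le\varepsilon_m$ for all large $m$.*

*Then, for every $x_1\in\mathcal H_1$, the sequence generated by (5)–(6) converges strongly to $x^*=P_\Gamma f(x^*)$.*

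*Proof.* The uniform boundedness principle gives $\sup_m\|B_m\|<\infty$, and (C2) gives $m(n)\to\infty$. Put

$$\bar z_n:=z_{m(n)},\qquad R_n:=\|x_n-\bar z_n\|,\qquad j_n:=\|\bar z_{n+1}-\bar z_n\|.$$

For all large $n$, Lemma 3.1 applies with $z=\bar z_n$. We have $j_n\to0$, and $j_n=0$ unless $\chi_n=1$. Since $\sum_{n=p}^q\chi_n\le1+\sum_{n=p}^q\alpha_n$, the sequence $\{j_n\}$ is negligible.

*Step 1. The iterates are bounded.* Since $\|f(x_n)-f(x^*)\|\le\tau\|x_n-x^*\|$ and $\{\bar z_n\}$ is bounded, there is $K\ge0$ with $\|f(x_n)-\bar z_n\|\le\tau R_n+K$. By (7), for large $n$,

$$R_{n+1}\le\big(1-(1-\tau)\alpha_n\big)R_n+K\alpha_n+j_n.$$

Lemma 2.4 shows that $\{x_n\}$ is bounded, and hence so are $\{u_n\}$ and $\{f(x_n)\}$. In particular, Lemma 3.2 applies, and

$$\|u_n-x_n\|\le\sqrt{2D_n/\mu},\qquad s_n\le\sqrt{2D_n/\mu}+O(\alpha_n).\tag{11}$$

*Step 2. If $n_i\to\infty$, $x_{n_i}\rightharpoonup\bar x$, and $D_{n_i+l}\to0$ for every fixed $l\ge0$, then $\bar x\in\Gamma$.*

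We have $y_{n_i}\rightharpoonup\bar x$ and $y_{n_i}-Sy_{n_i}\to0$, so $\bar x\in F(S)$. It remains to prove that $A\bar x\in F(T)$.

By (11), we can choose $i_1<i_2<\cdots$ so that the interval $J_k$ of $k^2$ consecutive integers beginning at $n_{i_k}$ satisfies

$$\sum_{n\in J_k}(s_n+D_n+\alpha_n)<\frac1k.$$

Then $\sum_{n\in J_k}\chi_n\le1$, and Lemma 3.2(ii) gives $\sum_{n\in J_k}(\Delta_n^2+\chi_n)\le4M^2+1$. Divide $J_k$ into $k$ intervals of length $k$. One of them, beginning at an index $p_k$, satisfies

$$\sum_{n=p_k}^{p_k+k-1}(\Delta_n^2+\chi_n+s_n+D_n)\le\frac{4M^2+2}{k}.\tag{12}$$

For large $k$, it follows that $\chi_n=0$ throughout this interval. Also $\|x_{p_k}-x_{n_{i_k}}\|\le1/k$, so $x_{p_k}\rightharpoonup\bar x$. From (8) and (12),

$$(I-T)w_{p_k}=r_{p_k}\to0.\tag{13}$$

Let $v$ belong to the set $V$ of Definition 2.2. For each $k$, choose $p_k'\in[p_k,p_k+L_v]$ with $v_{p_k'}=v$. Lemma 3.2(i) gives $\langle\psi_{p_k'},v\rangle=0$. Lemma 3.2(iii), used at most $L_v$ times, and (12) give $\psi_{p_k'}-\psi_{p_k}\to0$. Hence $\langle\psi_{p_k},v\rangle\to0$. Since $\{\psi_n\}$ is bounded and $V$ has dense span, $\psi_{p_k}\rightharpoonup0$.

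For every $y\in\mathcal H_2$ we therefore have

$$\langle w_{p_k},y\rangle=\langle\psi_{p_k},y\rangle+\langle x_{p_k},B_{m(p_k)}y\rangle\to\langle\bar x,A^*y\rangle.$$

Thus $w_{p_k}\rightharpoonup A\bar x$. By (13) and demiclosedness, $A\bar x\in F(T)$.

*Step 3. Strong convergence.* Put $\sigma_n:=\langle f(x^*)-x^*,u_n-x^*\rangle$. Using $\bar z_n\to x^*$, boundedness and (7), we get

$$\langle f(x_n)-\bar z_n,u_n-\bar z_n\rangle\le\tau R_n^2+\sigma_n+o(1).$$

Expand the squared norm of $x_{n+1}-\bar z_n=(1-\alpha_n)(u_n-\bar z_n)+\alpha_n(f(x_n)-\bar z_n)$ and apply (7) again. For some constant $K'>0$ and all large $n$,

$$R_{n+1}^2\le\big(1-2(1-\tau)\alpha_n\big)R_n^2+2\alpha_n\sigma_n-\tfrac12D_n+K'j_n+o(\alpha_n).\tag{14}$$

Fix $\eta>0$. We claim that there is $L\in\mathbb N$ such that

$$n\ge L\ \text{ and }\ \sigma_n>\eta\quad\Longrightarrow\quad\max_{0\le l\le L}D_{n+l}\ge1/L.\tag{15}$$

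Otherwise there are indices $n_L\ge L$ with $\sigma_{n_L}>\eta$ and $D_{n_L+l}<1/L$ for $0\le l\le L$. A subsequence of $\{x_{n_L}\}$ converges weakly to some $\bar x$, and $\bar x\in\Gamma$ by Step 2. Along this subsequence, (11) and (4) give $\sigma_{n_L}\to\langle f(x^*)-x^*,\bar x-x^*\rangle\le0$, a contradiction.

Let $q\ge p\ge L$. By (15), each $n\in[p,q-L]$ with $\sigma_n>\eta$ can be assigned an index $k\in[n,n+L]$ with $D_k\ge1/L$. Each $k$ is used at most $L+1$ times. Hence

$$\#\{n\in[p,q]:\sigma_n>\eta\}\le L+L(L+1)\sum_{k=p}^qD_k.$$

Put $\bar\sigma=\sup_n|\sigma_n|$ and $\bar\alpha_p=\sup_{n\ge p}\alpha_n$. Once $p$ is so large that $2\bar\sigma\bar\alpha_pL(L+1)\le1/2$, we obtain

$$\sum_{n=p}^q\Big(2\alpha_n(\sigma_n-\eta)-\tfrac12D_n\Big)\le2\bar\sigma L\bar\alpha_p.$$

The summands therefore form a negligible sequence, and (14) becomes

$$R_{n+1}^2\le\big(1-2(1-\tau)\alpha_n\big)R_n^2+2\eta\alpha_n+\xi_n$$

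with $\{\xi_n\}$ negligible. Lemma 2.4 gives $\limsup R_n^2\le\eta/(1-\tau)$. Since $\eta$ is arbitrary and $\bar z_n\to x^*$, we conclude that $x_n\to x^*$. ∎

**Remark 3.4.** Take $G=A$, $B_m=A^*$ and $\varepsilon_m=0$. Then (R) holds with $z_m=x^*$. By induction, $c_n=0$, $w_n=Ax_n$ and $\beta_n=0$, so (5)–(6) is exactly (2). The sweep was used only to show that $\psi_{p_k}\rightharpoonup0$, and here $\psi_n=0$. Separability is therefore not needed in this case, and we recover [15, Theorem 3.2] in full.

**Remark 3.5.** The points $z_m$ appear only in the proof. No rate is imposed on $z_m\to x^*$ or on $\varepsilon_m\to0$, and $\|B_m-A^*\|$ need not tend to $0$. Each step evaluates $G,S,T,f$ once and $B_m$ twice.

## 4. Algorithms Using Only One of the Two Operators

In this section and the next, $\mathcal H_1$ and $\mathcal H_2$ are separable and $\{v_n\}$ is a sweep of $\mathcal H_2$.

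### 4.1. An Algorithm without the Forward Operator

**Corollary 4.1.** *Assume (H), (C1) and (C2). Let $B_m=A^*$ and $\varepsilon_m=0$, and let $G$ be any Lipschitzian map. Then the sequence generated by (5)–(6) converges strongly to $x^*$.*

*Proof.* Apply Theorem 3.3 with $z_m=x^*$. ∎

With $G=0$ the algorithm never evaluates $A$. Like (2), it makes two evaluations of a linear operator per step, and it carries one additional vector from step to step. If $G$ is an inaccurate forward model, its error has no effect on the limit, however large that error is.

### 4.2. An Algorithm without the Adjoint

Let $B:\mathcal H_2\to\mathcal H_1$ be any bounded linear operator, for instance an unmatched backprojector or $B=0$. Let $\{e_i\}$ be an orthonormal basis of $\mathcal H_1$. Let $P_m$ be the orthogonal projection onto the span of $e_1,\dots,e_{k_m}$, where the integers $k_m$ are nondecreasing and tend to $\dim\mathcal H_1$. Define

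$$B_my:=By+\sum_{i=1}^{k_m}\big(\langle y,Ae_i\rangle-\langle By,e_i\rangle\big)e_i.\tag{16}$$

This formula involves neither $A^*$ nor $B^*$. The vectors $Ae_i$ may be stored or recomputed, and $k_m$ may grow arbitrarily slowly.

**Theorem 4.2.** *Assume (H), (C1) and (C2). Let $G$ be any Lipschitzian map, for example $G=A$. Define $B_m$ by (16), and let $0\le\varepsilon_m\to0$. Suppose that at least one of the following holds:*

(i) *$A(F(S))\cap\operatorname{int}F(T)\ne\emptyset$;*

(ii) *$0\in\operatorname{int}\big(A(F(S))-F(T)\big)$ and $A^*-B$ is compact;*

(iii) *$\|(A-B^*)(I-P_m)x^*\|\le\varepsilon_m$ for all large $m$.*

*Then the sequence generated by (5)–(6) converges strongly to $x^*$. In cases (i) and (ii) one may take $\varepsilon_m=0$.*

*Proof.* We have

$$B_m=B+P_m(A^*-B),\qquad B_m^*=A-(A-B^*)(I-P_m).$$

Thus $B_m\to A^*$ and $B_m^*\to A$ pointwise. By Theorem 3.3, it remains to verify (R).

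*Case (i).* Choose $z^\circ\in F(S)$ with $Az^\circ\in\operatorname{int}F(T)$, and put $z^k=x^*+(z^\circ-x^*)/k$. By convexity, $z^k\in F(S)$ and $Az^k\in\operatorname{int}F(T)$. Hence there are $M_1<M_2<\cdots$ such that $B_m^*z^k\in F(T)$ for $m\ge M_k$. Take $z_m=z^k$ for $M_k\le m<M_{k+1}$.

*Case (ii).* Let $C_1=\{z\in F(S):\|z-x^*\|\le1\}$, and let $U$ be the closed unit ball of $\mathcal H_2$. Apply Lemma 2.5 to the map $z\mapsto Az-F(T)$ with domain $F(S)$. This gives $\nu>0$ with $2\nu U\subset A(C_1)-F(T)$.

The set $K_m:=B_m^*(C_1)-F(T)$ is convex, and it is closed because $B_m^*(C_1)$ is weakly compact and $F(T)$ is weakly closed. Compactness of $A^*-B$ gives $\|B_m^*-A\|\to0$. For large $m$ we therefore have $2\nu U\subset K_m+\nu U$. The support function of $K_m$ is then at least $\nu$ at every unit vector, so $\nu U\subset K_m$.

Put $\delta_m=\|B_m^*x^*-Ax^*\|$, which tends to $0$. If $\delta_m=0$, take $z_m=x^*$. Otherwise choose $z'\in C_1$ and $q'\in F(T)$ with

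$$B_m^*z'-q'=-\frac{\nu}{\delta_m}(B_m^*x^*-Ax^*),$$

and set $t=\delta_m/(\delta_m+\nu)$ and $z_m=(1-t)x^*+tz'$. Then $z_m\in F(S)$, $\|z_m-x^*\|\le\delta_m/\nu$, and $B_m^*z_m=(1-t)Ax^*+tq'\in F(T)$.

*Case (iii).* Take $z_m=x^*$. ∎

**Remark 4.3.** The left side of (iii) always tends to $0$. Every problem satisfying (H) in separable spaces is therefore solved without the adjoint, provided the tolerances decrease slowly enough for that problem. For example, $\varepsilon_m=1/\log(m+1)$ works whenever $\|(I-P_m)x^*\|=O(m^{-s})$ for some $s>0$. Neither $s$ nor the implied constant has to be known.

**Corollary 4.4.** *Let $W$ be a compact linear operator on $\mathcal H_1$, and put $\varepsilon_m=\|(I-P_m)W\|^{1/2}$. Under (H), (C1) and (C2), the algorithm of Theorem 4.2 converges strongly to $x^*$ whenever $x^*\in\operatorname{ran}W$ or $\operatorname{ran}(A^*-B)\subset\operatorname{ran}W$.*

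*Proof.* Compactness gives $\varepsilon_m\to0$. In the first case, $\|(I-P_m)x^*\|=O(\varepsilon_m^2)$. In the second case, Lemma 2.6 gives
$$\|(A-B^*)(I-P_m)\|=\|(I-P_m)(A^*-B)\|=O(\varepsilon_m^2).$$
In either case condition (iii) of Theorem 4.2 holds. ∎

## 5. Applications

### 5.1. Demicontractive and Hemicontractive Operators

Suppose that $F(U)\ne\emptyset$ and that $\|Ux-u\|^2\le\|x-u\|^2+\kappa\|x-Ux\|^2$ for all $x$ and all $u\in F(U)$. The operator $U$ is called *$\kappa$-demicontractive* if $\kappa\in[0,1)$, and *hemicontractive* if $\kappa=1$. Write $U_\lambda=I+\lambda(U-I)$, and define $\widetilde U$ as follows.

- If $U$ is $\kappa$-demicontractive, let $\widetilde U=U_\lambda$, where $0<\lambda<1-\kappa$.
- If $U$ is hemicontractive and $L$-Lipschitzian with $L>1$, let $\widetilde U=(UU_\delta)_\lambda$, where $0<\lambda<\delta<1/(1+\sqrt{1+L^2})$.

By [15, Lemmas 4.1, 4.5 and 4.6], $\widetilde U$ is AQNE with the positive constant $(1-\kappa-\lambda)/\lambda$ or $(\delta-\lambda)/\lambda$, respectively. Moreover, $F(\widetilde U)=F(U)$, and $I-\widetilde U$ is demiclosed at $0$ whenever $I-U$ is. Applying our results to $\widetilde S$ and $\widetilde T$ gives the following.

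**Theorem 5.1.** *Modify (H) by allowing each of $S,T$ to be demicontractive, or Lipschitzian and hemicontractive. Then Theorems 3.3 and 4.2 and Corollaries 4.1 and 4.4 remain valid when the algorithm is run with $\widetilde S,\widetilde T$ and $\rho_2$ is the AQNE constant of $\widetilde T$.*

### 5.2. Split Feasibility Problems

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. For data $y\in\mathcal H_2$, put $\Omega_y=\{x\in C:Ax\in y+Q\}$.

**Theorem 5.2.** *Let $f$ be a contraction of $\mathcal H_1$, let $0<a\le\lambda_n\le b<2$, and assume (C2). Run (5)–(6) with $S=P_C$, $T=P_{y+Q}$, $\theta=1$, $G=A$, $\varepsilon_m=0$, and $B_m$ given by (16) for any bounded linear $B$. Then $x_n\to x^*=P_{\Omega_y}f(x^*)$ in each of the following cases:*

(i) *$Q$ is the closed ball of radius $\delta$ about $0$, and $\|Ax-y\|<\delta$ for some $x\in C$;*

(ii) *$\dim\mathcal H_2<\infty$ and $y\in\operatorname{int}(A(C)-Q)$. This covers Lebesgue-almost every $y$ for which $\Omega_y\ne\emptyset$.*

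*Proof.* Metric projections are $1$-AQNE and nonexpansive, so (H) holds. Case (i) follows from Theorem 4.2(i). In case (ii), $A^*-B$ has finite rank, so Theorem 4.2(ii) applies. Finally, $\Omega_y\ne\emptyset$ exactly when $y\in A(C)-Q$, and the boundary of a convex set in finite dimensions has measure zero. ∎

## 6. An Example in Which the Adjoint Is Indispensable

Let $\mathcal H_1,\mathcal H_2$ be infinite-dimensional and separable. Fix an infinite-dimensional closed subspace $X\subset\mathcal H_1$ and a unit vector $e_0\in X$. The data

$$S=I,\qquad T\equiv0,\qquad f\equiv e_0\tag{17}$$

satisfy (H) for every bounded linear $A$, with $\Gamma=\ker A$ and $x^*=P_{\ker A}e_0$.

A *forward method* for (17) uses a random seed $\omega$ and proceeds as follows. At step $n$ it chooses a query $q_n\in\mathcal H_1$ as a Borel function of $(\omega,Aq_1,\dots,Aq_{n-1})$. It then outputs $x_n$ as a Borel function of the *transcript* $(\omega,Aq_1,\dots,Aq_n)$. Memory and computation are unrestricted. Deterministic methods are included. So are methods making finitely many evaluations per iteration, since outputs may be repeated.

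**Theorem 6.1.** *For every forward method there is a surjective bounded linear operator $A$, with $\operatorname{ran}A^*\subset X$ and $x^*\in X$, such that $\langle x_n,e_0\rangle$ does not converge in probability to $\langle x^*,e_0\rangle$. The same holds with "Hilbert–Schmidt" in place of "surjective".*

We construct $A$ at random. Choose vectors $e_{j,l}\in X$, $j,l\in\mathbb N$, that form an orthonormal system together with $e_0$, and put $e_{j,\infty}=0$. Let $\{\varphi_j\}$ be an orthonormal basis of $\mathcal H_2$. Let $\zeta_{j,l}$ be independent standard normal variables, independent of $\omega$, and set

$$g_j=\sum_l2^{-l}\zeta_{j,l}e_{j,l},\qquad\text{so that}\qquad \mathbb E\|g_j\|^2=\tfrac13,\quad \mathbb E\sum_j\|2^{-j-2}g_j\|^2=\tfrac1{144}.\tag{18}$$

For $N=(N_j)\in(\mathbb N\cup\{\infty\})^{\mathbb N}$, define

$$a_j=e_{j,N_j}+2^{-j-2}g_j,\qquad A_Nx=\sum_j\langle x,a_j-2^{-j}e_0\rangle\varphi_j.$$

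The $a_j$ are orthogonal to each other and to $e_0$. Almost surely they are nonzero and have bounded norms, so $A_N$ is bounded. Clearly $\operatorname{ran}A_N^*\subset X$, and hence $P_{\ker A_N}e_0\in X$.

Fix a forward method. Let $\mu_N^n$ be the law of its transcript after $n$ steps on $A_N$, with both $\omega$ and the $g_j$ random. The next lemma says that a sufficiently distant coordinate $e_{j,N_j}$ is almost undetectable in $n$ steps.

**Lemma 6.2.** *Given $N$, $n$ and $\eta>0$, there are integers $M_j$ with the following property. If $N'_j=N_j$ whenever $N_j<\infty$, and $N_j'\ge M_j$ whenever $N_j=\infty$, then the total variation distance between $\mu_N^n$ and $\mu_{N'}^n$ is at most $\eta$.*

*Proof.* Let $X_j$ be the closed span of $\{e_{j,l}:l\in\mathbb N\}$. The covariance form $(x,x')\mapsto\mathbb E\langle g_j,x\rangle\langle g_j,x'\rangle$ is an inner product on $X_j$. Apply the Gram–Schmidt process for this inner product to $P_{X_j}q_1,\dots,P_{X_j}q_n$. Denote the results by $q_{1,j},\dots,q_{n,j}\in X_j$, with $q_{i,j}=0$ when the $i$th vector depends linearly on its predecessors. Each $q_{i,j}$ is a Borel function of the transcript before the $i$th answer, and this function does not involve $N$.

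Given the earlier transcript, the $i$th answer and the family of numbers

$$Z_{i,j}=2^{j+2}\langle a_j,q_{i,j}\rangle=2^{j+2}\langle e_{j,N_j},q_{i,j}\rangle+\langle g_j,q_{i,j}\rangle\qquad(q_{i,j}\ne0)$$

determine each other, by formulas that do not involve $N$.

Each query is a function of the earlier transcript. By induction on $i$, the $g_j$ are therefore conditionally independent given that transcript, and each has its original Gaussian law conditioned on the values $\langle g_j,q_{k,j}\rangle$, $k<i$. The vector $q_{i,j}$ is orthogonal to these $q_{k,j}$ in the covariance form. Hence the $Z_{i,j}$ are conditionally independent normal variables with variance $1$ and means $2^{j+2}\langle e_{j,N_j},q_{i,j}\rangle$.

The total variation distance between two normal laws of variance $1$ is at most the distance between their means. Given the same earlier transcript, the distance between the conditional laws of the $i$th answer under $N$ and $N'$ is thus at most

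$$\sum_{j:\,N_j=\infty}2^{j+2}|\langle e_{j,N_j'},q_{i,j}\rangle|.\tag{19}$$

By Bessel's inequality, $\langle e_{j,l},q_{i,j}\rangle\to0$ as $l\to\infty$, for every transcript. We can therefore choose $M_j$ so that, outside an event of $\mu_N^n$-probability at most $\eta2^{-j-1}$,

$$2^{j+2}|\langle e_{j,l},q_{i,j}\rangle|\le\frac{\eta\,2^{-j}}{2n}\qquad\text{for all }i\le n\text{ and }l\ge M_j.\tag{20}$$

Couple the two runs by using the same seed and, while their transcripts agree, coupling the next answers maximally. The probability that some bound in (20) fails in the run for $N$ is at most $\eta/2$. By (19), the probability that the runs first differ at step $i$ while the bounds for that step hold is at most $\eta/(2n)$. So the transcripts differ with probability at most $\eta$. ∎

*Proof of Theorem 6.1.* We first compute $t_N:=\langle P_{\ker A_N}e_0,e_0\rangle$ when at most one entry of $N$ is infinite. In that case $\|a_j\|\to1$ almost surely, by (18). Since $A_Na_j=\|a_j\|^2\varphi_j$, the operator $A_N$ is almost surely surjective.

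Put $\Sigma=\sum_j4^{-j}\|a_j\|^{-2}$. Among the points $x\in\ker A_N$ with $\langle x,e_0\rangle=t$, the least value of $\|x-e_0\|^2$ is $(t-1)^2+t^2\Sigma$. Hence $t_N=1/(1+\Sigma)$.

If $N_j=\infty$ for one index $j$, then $\Sigma\ge16/\|g_j\|^2$, so

$$\mathbb E\,t_N\le\tfrac1{48}.\tag{21}$$

If every entry is finite, then (18) and Markov's inequality show that, with probability at least $8/9$, we have $\|a_j\|\ge3/4$ for all $j$. On this event $\Sigma\le16/27$, so

$$\mathbb E\,t_N\ge\tfrac89\cdot\tfrac{27}{43}>\tfrac12.\tag{22}$$

We now construct $N$. Write $\pi_n(N)$ for the expectation of $\min\{1,|\langle x_n,e_0\rangle|\}$ under $\mu_N^n$. Start with $N^{(1)}=(\infty,\infty,\dots)$. Given $N^{(n)}$, let $M_j^{(n)}$ be the integers provided by Lemma 6.2 for $N^{(n)}$, $n$ and $\eta=1/n$. Obtain $N^{(n+1)}$ by making one entry finite:

- if $\pi_n(N^{(n)})\le1/4$, choose the first infinite entry;
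- otherwise, choose the second infinite entry.

If the chosen entry has index $j$, give it the value $\max_{k\le n}M_j^{(k)}$. Let $N$ be the entrywise limit of the $N^{(n)}$. Lemma 6.2 gives

$$|\pi_n(N)-\pi_n(N^{(n)})|\le1/n\qquad\text{for every }n.$$

If the first alternative occurs infinitely often, then every entry of $N$ is finite and $\liminf\pi_n(N)\le1/4$. Otherwise exactly one entry of $N$ is infinite and $\liminf\pi_n(N)\ge1/4$. By (22) and (21), respectively, $\pi_n(N)$ does not converge to $\mathbb E\,t_N$.

Suppose that $\langle x_n,e_0\rangle\to t_N$ in probability with respect to $\omega$, for almost every realization of $A_N$. Fubini's theorem and dominated convergence would then give $\pi_n(N)\to\mathbb E\,t_N$, a contradiction. Hence the method fails for some surjective realization of $A_N$.

For the last assertion, fix an injective Hilbert–Schmidt operator $\Lambda$ on $\mathcal H_2$. Running the given method on $\Lambda A$ is a forward method for $A$, so it fails for some $A$ as above. The operator $\Lambda A$ is Hilbert–Schmidt, has the same kernel as $A$, and satisfies $\operatorname{ran}(\Lambda A)^*\subset X$. ∎

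**Remark 6.3.** Take $B=0$ and the data (17). The interiority condition in Theorem 4.2(ii) then says that $A$ is surjective, and the compactness condition says that $A$ is compact. Together they give strong convergence. By Theorem 6.1, neither alone is sufficient for any forward method. In particular, no single sequence of tolerances in Remark 4.3 works for all problems.

Compactness of $W$ in Corollary 4.4 is also necessary.

**Corollary 6.4.** *Let $W$ be a bounded linear operator on $\mathcal H_1$ that is not compact. There is a unit vector $e_0$ such that every forward method for (17) fails, in the sense of Theorem 6.1, for some $A$ with both $x^*\in\operatorname{ran}W$ and $\operatorname{ran}A^*\subset\operatorname{ran}W$.*

*Proof.* For some $\delta>0$, the spectral subspace $X$ of $WW^*$ corresponding to $[\delta,\infty)$ is infinite-dimensional. Since $WW^*$ is invertible on $X$, we have $X\subset\operatorname{ran}W$. Apply Theorem 6.1 with this $X$. ∎

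## 7. Concluding Remarks

Theorem 3.3 and Remark 3.4 contain the main theorem of [15], with the same operator classes, parameter ranges and limit. In separable spaces our results go beyond the earlier ones in three respects.

- The methods of [4, 8, 12, 15, 17, 21] use both $A$ and $A^*$. Corollary 4.1 dispenses with $A$ under no further assumption, and Theorem 4.2 dispenses with $A^*$ under any one of its three conditions.
- In [11, 14, 19] the mismatch is left uncorrected and generally changes the limit. Under the hypotheses of Section 4 the limit is exactly $x^*$, with no restriction on the norm of the mismatch.
- In infinite dimensions, prior information of the form $x^*\in\operatorname{ran}W$ or $\operatorname{ran}A^*\subset\operatorname{ran}W$ makes the adjoint dispensable exactly when $W$ is compact (Corollaries 4.4 and 6.4).

Working without the adjoint has a cost: formula (16) needs $k_m$ stored vectors or $k_m$ additional evaluations of $A$. We claim no rate of convergence.
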